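# COUNTING THE FALSE MINIMIZERS OF A MERIT FUNCTION FOR VARIATIONAL INEQUALITIES AND TRUST REGION SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the local minimizers of Peng's unconstrained merit function for an affine variational inequality with $m$ quadratic inequality constraints in $\mathbb R^n$. There are at most $64^m\binom{n+2m}{2m}$ strict local minimizers. For each fixed $m$, the order $n^{2m}$ is attained by strongly convex problems. In particular, for the convex trust region subproblem with two constraints the worst case has order $n^4$, even if all its matrices are arbitrarily close to the identity. We also show that a test problem on which the method was reported to fail has a local minimizer that is not a solution.

## 1. Introduction

A common way of solving a variational inequality is to minimize the residual of its Karush–Kuhn–Tucker (KKT) system. Recall that the problem $VI(X,F)$ asks for a point $x^*\in X$ such that
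$$F(x^*)^T(x-x^*)\ge0,\quad\forall x\in X=\{x\in\mathbb R^n:\ g_i(x)\le0,\ i=1,\dots,m\}.\tag{1.1}$$
Throughout this paper
$$F(x)=Bx+c,\qquad g_i(x)=x^TQ_ix+2q_i^Tx-\alpha_i,\tag{1.2}$$
where the $Q_i$ are symmetric. Suppose that $B$ is symmetric positive definite, $m=2$, the first constraint is a ball centred at the origin and the second is an ellipsoid. Then (1.1) is a convex instance of the trust region subproblem of Celis, Dennis and Tapia [2], called the CDT subproblem.

Peng [10] proposed to solve (1.1), and the CDT subproblem in particular, by minimizing
$$\psi(x,\lambda)=\|L(x,\lambda)\|^2+\sum_{i=1}^m\phi(\lambda_i,-g_i(x)),\qquad L=F+\sum_{i=1}^m\lambda_i\nabla g_i,\tag{1.3}$$
over $\mathbb R^{n+m}$. Here
$$\phi(a,b)=(\rho-a)(\rho-b)=\tfrac12(\rho-a-b)^2,\qquad\rho=\sqrt{a^2+b^2},\tag{1.4}$$
is half the square of the Fischer–Burmeister function [5]. He proved that $\nabla^2\psi$ is positive definite at a regular, strictly complementary solution. He also reported a failed run on a convex CDT subproblem. This suggests a question: when the problem is convex, how many local minimizers can $\psi$ have that are not solutions?

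The earlier results on this point that we know are qualitative. Facchinei, Fischer and Kanzow [3] showed that stationary points of such a function are solutions under definiteness conditions on $\nabla_xL$. These hold for strongly monotone $F$ and affine constraints. With nonlinear constraints a negative multiplier can destroy definiteness, and a stationary point need not be a solution. For this reason Facchinei, Fischer, Kanzow and Peng [4] imposed $\lambda\ge0$. Local minimizers of nonconvex trust region problems have been counted in [7], [1], but those are present in the problem itself, whereas ours are created by the reformulation.

One might guess that each unwanted minimizer comes from a solution of
$$L(x,\lambda)=0,\qquad\lambda_ig_i(x)=0,\quad i=1,\dots,m,\tag{1.5}$$
with some wrong signs. By Nie and Ranestad [9], a generic quadratic problem has $2^j\binom nj$ complex critical points with $j$ prescribed active constraints. The guess would therefore give $O(n^m)$ minimizers. The purpose of this paper is to show that, for fixed $m$, the worst case has order $n^{2m}$.

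Section 2 contains definitions and quoted results. In Section 3 we prove the upper bound and construct model functions with many minimizers. In Section 4 we realize these models by trust region subproblems. The last section treats the test problem of [10] and the case of one Euclidean ball with symmetric $B$, where our bounds do not meet.

## 2. Preliminaries

Norms are Euclidean or spectral, and $\Sigma_p$ is the unit sphere of $\mathbb R^p$. Manifolds have no boundary.

**Definition 2.1.** *A local minimizer of $\psi$ is false if $\psi>0$ there. It is nondegenerate if $\psi$ is smooth near it and $\nabla^2\psi$ is positive definite there.*

**Lemma 2.1.** *The gradient of $\phi$ is Lipschitz continuous. Away from the origin $\phi$ is smooth, and*
$$\phi_a=-\frac{(\rho-a-b)(\rho-a)}\rho,\quad\phi_b=-\frac{(\rho-a-b)(\rho-b)}\rho,\quad\phi_{ab}=1-\frac{a^3+b^3}{\rho^3}.\tag{2.1}$$
*Furthermore:*

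(a) *If $a<0$, then $\phi\ge a^2/2$, $\phi_a<0$, $\phi_b<0$ and $\phi_{ab}>0$. If $b<0$, then $\phi\ge b^2/2$.*

(b) *As $a\to+\infty$, $\phi(a,b)\to b^2/2$ uniformly for bounded $b$.*

(c) *As $\omega\to+\infty$, locally uniformly in $t\in\mathbb R$ and $s>0$,*
$$\phi(-\omega-t/\omega,\ \omega^3s)-\frac{\omega^2}2\to t+\frac1{2s}.\tag{2.2}$$

*Proof.* Differentiation gives (2.1). The gradient is positively homogeneous of degree one and smooth off the origin, hence Lipschitz. If $a<0$, then $\rho>|b|$ and $\rho-a-b>|a|$. This and the symmetry of $\phi$ give (a). Part (b) follows from $\rho-a=b^2/(\rho+a)$. In (c) we have
$$\rho-a-b=-a+\frac{a^2}{\rho+b}=\omega+\frac1\omega\Big(t+\frac1{2s}+o(1)\Big),$$
and squaring gives (2.2). $\square$

We need a way of counting minimizers that is stable under perturbation.

**Definition 2.2.** *A well of a continuous function $f$ on a manifold is a compact set $K$ with $\min_Kf<\min_{\partial K}f$. A dip of $h:\mathbb R\to\mathbb R$ is a triple $t^-<t^0<t^+$ with $h(t^0)<\min\{h(t^-),h(t^+)\}$. By $N$ wells we mean pairwise disjoint wells, and by $N$ dips we mean dips whose intervals $(t^-,t^+)$ are pairwise disjoint.*

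Every well has a local minimizer in its interior. Conversely, small balls around $N$ strict local minimizers are $N$ wells. Wells are preserved by homeomorphic changes of variables and by adding constants to $f$.

**Lemma 2.2.** (a) *If continuous functions $f_j$ converge locally uniformly to $f$, then a well of $f$ is a well of $f_j$ for large $j$. The same holds for dips under pointwise convergence.*

(b) *If $f_1$ and $f_2$ have $N_1$ and $N_2$ wells, then $f_1(y)+f_2(z)$ has $N_1N_2$ wells.*

(c) *Let $f(z,t)$ be continuous on $M\times\mathbb R$, where $M$ is a manifold, and let $\{f\le\gamma,\ |t|\le\gamma\}$ be compact for every $\gamma$. If $h(t)=\inf_zf(z,t)$ has $N$ dips, then $f$ has $N$ wells, one in each set $M\times(t^-,t^+)$.*

*Proof.* Part (a) holds because the defining inequalities are strict. For (b), take products of wells. For (c), choose $\gamma$ with $h(t^0)<\gamma<\min\{h(t^-),h(t^+)\}$ and put $K=\{f\le\gamma,\ t^-\le t\le t^+\}$. This compact set does not meet $t=t^\pm$, so $f=\gamma$ on $\partial K$, while $\min_Kf<\gamma$. $\square$

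We also use the two-homogeneous Bézout theorem [8] and the parametric form of Sard's theorem [6].

**Theorem 2.1.** *Consider $n+l$ polynomial equations in $(x,w)\in\mathbb C^n\times\mathbb C^l$. Suppose the $j$-th has degree at most $d_j$ in $x$ and at most $d_j'$ in $w$. Then the number of isolated solutions is at most the coefficient of $\xi^n\zeta^l$ in $\prod_j(d_j\xi+d_j'\zeta)$.*

**Theorem 2.2.** *Let $O\subset\mathbb R^N$ be open, and let $\Gamma:O\times\mathbb R^l\to\mathbb R^N$ be smooth, with surjective derivative at each of its zeros. Then for almost every $d\in\mathbb R^l$, the Jacobian of $\Gamma(\cdot,d)$ is nonsingular at each zero of $\Gamma(\cdot,d)$.*

The upper bound needs no hypothesis beyond (1.2). All our examples satisfy the following.

**Assumptions.**

(i) *$B+B^T$ is positive definite.*

(ii) *Each $Q_i$ is positive semidefinite, and some point satisfies all the constraints strictly.*

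Under these assumptions (1.1) has exactly one solution, multipliers exist, and $\min\psi=0$. The false minimizers are then exactly the local minimizers that are not global.

## 3. The Number of Local Minimizers

We begin with the upper bound.

**Theorem 3.1.** *For any data* (1.2), *the function $\psi$ has at most $64^m\binom{n+2m}{2m}$ wells. The same bound holds for its strict local minimizers.*

*Proof.* Suppose $\psi$ has $N$ wells. It is smooth on $U=\{\lambda_1\cdots\lambda_m\ne0\}$. Since $\nabla\psi$ is locally Lipschitz, it maps the complement of $U$ to a null set. By Sard's theorem, there are arbitrarily small vectors $(v,w)$ outside this null set that are regular values of $\nabla\psi|_U$. For such a vector, $\psi-v^Tx-w^T\lambda$ has a local minimizer in each well. Hence $\nabla\psi=(v,w)$ has $N$ solutions in $U$ at which $\nabla^2\psi$ is nonsingular.

Put $H=B+2\sum_i\lambda_iQ_i$, and introduce
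$$b_i=-g_i(x),\qquad\rho_i=\sqrt{\lambda_i^2+b_i^2}>0,\qquad\nu_i=-\phi_b(\lambda_i,b_i).$$
By (2.1), the $N$ points give solutions of the following system, where $i=1,\dots,m$:
$$2H^TL+\textstyle\sum_j\nu_j\nabla g_j=v,\tag{3.1}$$
$$\rho_i(2\nabla g_i^TL-w_i)=(\rho_i-\lambda_i-b_i)(\rho_i-\lambda_i),\tag{3.2}$$
$$b_i+g_i=0,\qquad\rho_i^2=\lambda_i^2+b_i^2,\qquad\rho_i\nu_i=(\rho_i-\lambda_i-b_i)(\rho_i-b_i).\tag{3.3}$$
The Jacobian of (3.3) with respect to $(b,\rho,\nu)$ is triangular, with diagonal entries $1,2\rho_i,\rho_i$. Its Schur complement in the full Jacobian is $\nabla^2\psi$ with the last $m$ rows multiplied by $\rho_1,\dots,\rho_m$. So the $N$ solutions are nonsingular, and therefore isolated over $\mathbb C$.

Group the unknowns as $x$ and $(\lambda,b,\rho,\nu)$. The five kinds of equations have degrees at most $(1,2)$, $(2,2)$, $(2,1)$, $(0,2)$, $(0,2)$. By Theorem 2.1, $N$ is at most the coefficient of $\xi^n\zeta^{4m}$ in
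$$(\xi+2\zeta)^n(2\xi+2\zeta)^m(2\xi+\zeta)^m(2\zeta)^{2m}.$$
This polynomial is dominated coefficientwise by $16^m\zeta^{2m}(\xi+2\zeta)^{n+2m}$, which gives the bound. $\square$

The exponent $2m$ appears because each constraint brings two parameters, $\lambda_i$ and $\nu_i$, into the linear system (3.1) for $x$. To attain it, we must get about $k^2$ minimizers from one constraint and $O(k)$ variables.

We use two groups of variables that share a unit ball. The first group takes up almost the whole ball near each of $k$ values of a parameter $t$. The second group uses the remaining room on $k$ different scales. Each pair of a value and a scale produces a dip.

**Lemma 3.1.** *Let $k\ge1$ and $p\ge5k+1$. There are $p\times p$ matrices $A,M_0,M_1$, with $M_0,M_1$ diagonal, and a vector $e$, such that*
$$P(z,t)=\|A(M_0+tM_1)z+e\|^2+t\tag{3.4}$$
*does not depend on the last coordinate of $z$, and $h(t)=\min_{\|z\|\le1}P(z,t)$ has $k^2$ dips.*

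*Proof.* Define
$$r(\tau)=\frac{\tau^2}{\sqrt{16+4\tau^2+\tau^4}}.$$
Then $\tau^2/5\le r(\tau)\le\tau^2/4$ for $|\tau|\le1$, and
$$\frac2{3+(\tau+1)^2}+\frac2{3+(\tau-1)^2}=1-r(\tau)^2.\tag{3.5}$$
Put $\tau_j=8^{-2j}$. For $u\in\mathbb R^k$ let
$$V(u)=\sum_{j=1}^k2\tau_j\Big(1-\frac{u_j}{r(\tau_j)}\Big)^2,\qquad\chi(\tau)=\tau+\min_{\|u\|\le r(\tau)}V(u)-V(0).$$
Taking $u_j=r(\tau_j)$ and the other coordinates zero gives $\chi(\tau_j)\le-\tau_j<0$.

Now let $\tau=8^{-l}$, where $l$ is odd and positive. Since $1-(1-s)^2\le\min\{1,2|s|\}$, every $u$ with $\|u\|\le r(\tau)$ satisfies
$$V(0)-V(u)\le\sum_{\tau_j<\tau}2\tau_j+\sum_{\tau_j>\tau}\frac{5\tau^2}{\tau_j}\le7\tau(8^{-1}+8^{-3}+\cdots)=\frac89\tau.$$
Thus $\chi(\tau)>0$, and $\chi$ has the $k$ dips $(8^{-2j-1},8^{-2j},8^{-2j+1})$, $j=1,\dots,k$.

Next we repeat these dips at $k$ places. Let $z$ consist of $u$, of $4k$ coordinates $a_i^\pm,b_i^\pm$ $(i=1,\dots,k)$, and of $p-5k$ unused coordinates. For $D>1$ and $\Lambda>0$ set
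$$P(z,t)=t+V(u)+\Lambda\sum_{i=1}^k\sum_\pm\big((t-iD\pm1)a_i^\pm+\sqrt3\,b_i^\pm-\sqrt2\big)^2.\tag{3.6}$$
This has the form (3.4). The diagonal entry of $M_0+tM_1$ belonging to $a_i^\pm$ is $t-iD\pm1$, the other diagonal entries are $1$, and $A$ and $e$ are completed by zero rows.

By (3.5), the least value of $\sum_\pm\big((a_i^\pm)^2+(b_i^\pm)^2\big)$ for which both squares with index $i$ vanish is $1-r(t-iD)^2$. Put
$$s(t)=1-\sum_{i=1}^k\big(1-r(t-iD)^2\big).$$
If $s(t)>0$, the compactness of the unit ball gives
$$\lim_{\Lambda\to\infty}h(t)=t+\min_{\|u\|^2\le s(t)}V(u).$$
For fixed $\tau>0$ we have $s(iD+\tau)\to r(\tau)^2>0$ as $D\to\infty$. Hence
$$\lim_{D\to\infty}\lim_{\Lambda\to\infty}\big[h(iD+\tau)-iD\big]=\chi(\tau)+V(0).$$
Only the finitely many values $\tau=8^{-1},\dots,8^{-2k-1}$ are needed. Choosing first $D$ and then $\Lambda$ large, we obtain $k$ dips in $(iD,iD+1)$ for each $i$. $\square$

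The next two lemmas put this function into forms that occur as limits of $\psi$. In both, $k$ and $p$ are as above.

**Lemma 3.2.** *Let $\varepsilon>0$. There are $\eta>0$, a nonsingular matrix $E$ with $\eta\|E\|^2<\varepsilon$, and a diagonal matrix $S$, such that for every $l\ge0$ the function*
$$\Theta(z,u,t)=\|E(S+tI)z+e\|^2+t+\frac\eta{1-\|z\|^2-\|u\|^2}\tag{3.7}$$
*has $k^2$ wells in $\{(z,u,t)\in\mathbb R^p\times\mathbb R^l\times\mathbb R:\ \|z\|^2+\|u\|^2<1\}$.*

*Proof.* As $\eta\downarrow0$, the function $\inf_{\|z\|<1}[P(z,t)+\eta/(1-\|z\|^2)]$ tends pointwise to $h(t)$. Fix $\eta$ so that it has $k^2$ dips and $\eta\|AM_1\|^2<\varepsilon$. Since $z$ is bounded, both properties survive small changes of $A$ and of the diagonal of $M_1$. So we may take both matrices nonsingular. Put $E=AM_1$ and $S=M_1^{-1}M_0$. The infimum over $u$ is attained at $u=0$, and Lemma 2.2(c) applies. $\square$

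When $l=0$ we write $\Theta(z,t)$.

**Lemma 3.3.** *There are $2p\times2p$ matrices $G,C$, with $G$ symmetric, and a vector $e'$, such that*
$$\Xi(y,t)=\|(G+tI)y\|^2+\|Cy+e'\|^2\tag{3.8}$$
*has $k^2$ wells in $\Sigma_{2p}\times\mathbb R$.*

*Proof.* Take the data of Lemma 3.1. Because one coordinate is unused, $h(t)=\min_{z\in\Sigma_p}P(z,t)$. On $\Sigma_p\times\mathbb R^p\times\mathbb R$ consider
$$f_\kappa(z,v,t)=\kappa^2\|v-tz\|^2+\|A(M_0z+M_1v)+e\|^2+z^Tv.$$
We have
$$f_\kappa(z,tz,t)=P(z,t),\qquad f_\kappa\ge\kappa^2\|v-tz\|^2-\|v-tz\|+t.$$
For fixed $t$, the minimizers in $(z,v)$ therefore satisfy $v-tz\to0$ as $\kappa\to\infty$, and the minimum tends to $h(t)$. By Lemma 2.2 we can fix $\kappa$ so that $f_\kappa$ has $k^2$ wells.

Since $\|z\|=1$, we can write $f_\kappa=f(z,v)-2\kappa^2t\,z^Tv+\kappa^2t^2$, where $f$ is a quadratic polynomial. For $\delta>0$ and $y=(y_1,y_2)\in\Sigma_{2p}$, with $y_1,y_2\in\mathbb R^p$, consider
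$$f(y_1,y_2/\delta)-2\kappa^2t\,y_1^Ty_2/\delta+\kappa^2t^2.\tag{3.9}$$
The substitution $y=(z,\delta v)/\sqrt{1+\delta^2\|v\|^2}$ maps $\Sigma_p\times\mathbb R^p$ homeomorphically onto the open subset $\{y_1\ne0\}$ of $\Sigma_{2p}$. In these variables, (3.9) tends locally uniformly to $f_\kappa$ as $\delta\to0$. Fix $\delta$ so that (3.9) has $k^2$ wells.

Replace $t$ by $t/\kappa$, and define the symmetric matrix $G$ by $y^TGy=-\kappa y_1^Ty_2/\delta$. On the sphere, (3.9) becomes $\|(G+tI)y\|^2+\tilde f(y)$ for a quadratic polynomial $\tilde f$. Adding a large multiple of $\|y\|^2$ changes this only by a constant and makes $\tilde f$ strongly convex. Completing the square then gives (3.8), up to a constant. $\square$

## 4. Application to Trust Region Subproblems

We first show how to pass from wells to nondegenerate minimizers. Define the open set
$$O=\begin{cases}\{(x,\lambda):\ \lambda_1<0\},&m=1,\\ \{(x,\lambda):\ \nabla g_1(x)\ne0,\ \lambda_1>0,\ \lambda_2,\dots,\lambda_m<0\},&m\ge2.\end{cases}$$

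**Lemma 4.1.** *Suppose $\psi$ has $N$ wells in $O$. Then there are arbitrarily small changes of $B$, $c$ and the $\alpha_i$, the change of $B$ being symmetric, after which $\psi$ has at least $N$ nondegenerate false minimizers.*

*Proof.* On $O$, the gradient $\nabla\psi$ is smooth in $(x,\lambda)$ and in these data. We check that its derivative with respect to the data is surjective at each zero. At a zero, $2\nabla g_m^TL=-\phi_a(\lambda_m,-g_m)>0$, so $L\ne0$.

A symmetric variation $\delta B$, combined with $\delta c=-\delta B\,x$, leaves $\nabla_\lambda\psi$ unchanged. It changes $\nabla_x\psi$ by $2\,\delta B\,L$, which can be any vector. It remains to obtain all variations of $\nabla_\lambda\psi$. Varying $\alpha_i$ changes only its $i$-th component, at the rate $\phi_{ab}$, which is positive when $\lambda_i<0$. For $m\ge2$, the variation $\delta c=\nabla g_1(x)$ changes its first component by $2\|\nabla g_1\|^2>0$. This proves surjectivity.

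By Theorem 2.2, for almost all changes of the data, $\nabla^2\psi$ is nonsingular at every stationary point in $O$. Small changes preserve the wells, so each well contains a nondegenerate local minimizer. It is false because $\lambda_m<0$. $\square$

We can now prove the main result.

**Theorem 4.1.** *Let $m\ge2$, $k\ge1$, $n\ge(m+3)(5k+1)$ and $0<\varepsilon<1$. There is a problem*
$$\min\ c^Tx+\tfrac12x^TBx\quad\text{s.t.}\quad\|x\|^2\le\alpha_1,\quad x^TQ_ix\le\alpha_i,\ \ i=2,\dots,m,\tag{4.1}$$
*with all $\alpha_i>0$ and with symmetric matrices satisfying $\|B-I\|<\varepsilon$ and $\|Q_i-I\|<\varepsilon$, for which $\psi$ has at least $k^{2m}$ nondegenerate false minimizers.*

*Proof.* Let $p=5k+1$ and $l=n-(m+1)p\ge2p$. Take the data of Lemmas 3.2 and 3.3, and append zero rows to $C$ and $e'$ so that they have $l$ rows. Split $x=(x_0,x_1,\dots,x_m)$, where $x_0\in\mathbb R^l$, $x_1\in\mathbb R^{2p}$, and $x_i\in\mathbb R^p$ for $i\ge2$. For a large parameter $\omega$ put
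$$u=\omega^{-5}x_0,\qquad z_i=-\eta\omega^{-2}E^Tx_i\quad(i\ge2),$$
$$s_2=1-\|z_2\|^2-\|u\|^2,\qquad s_i=1-\|z_i\|^2\quad(i\ge3).$$
Define the constraints by
$$g_1=\|x\|^2-\omega^{12},\qquad g_i=g_1-\frac{\omega^3}{2\eta}s_i\quad(i\ge2),\tag{4.2}$$
and the blocks of $F$ by
$$\begin{aligned}F_0&=x_0+\omega^{-6}Cx_1+e',\\ F_1&=x_1+\omega^{-6}(Gx_1+C^Tx_0),\\ F_i&=x_i+\eta E(I-\omega^{-2}S)E^Tx_i+e=x_i+E(S-\omega^2I)z_i+e\quad(i\ge2).\end{aligned}\tag{4.3}$$
The matrix $B$ is symmetric and all $\alpha_i$ are positive. As $\omega\to\infty$, we have $\|B-I\|\to\eta\|E\|^2<\varepsilon$ and $Q_i\to I$. So the problem has the required form for large $\omega$.

We now change variables. Put $y=x_1/\|x_1\|$ and $b=-g_1(x)$, and define $t\in\mathbb R^m$ by
$$\lambda_i=-\omega-t_i/\omega\quad(i\ge2),\qquad1+2\sum_{i=1}^m\lambda_i=\omega^{-6}t_1.\tag{4.4}$$
The block $x_1$ is recovered from
$$x_1=\Big(\omega^{12}-b-\|x_0\|^2-\sum_{i\ge2}\|x_i\|^2\Big)^{1/2}y.$$
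Thus $(x,\lambda)\mapsto(y,b,u,z_2,\dots,z_m,t)$, with $y\in\Sigma_{2p}$, is a homeomorphism from $\{x_1\ne0\}$ onto the open set where this radicand is positive.

On a fixed compact set of the new variables we have $x_0=O(\omega^5)$ and $x_i=O(\omega^2)$ for $i\ge2$. The radicand is therefore positive there for large $\omega$, and uniformly
$$\omega^{-6}x_1\to y,\qquad\lambda_1=(m-1)\omega+O(1).$$

For $i\ge2$, the gradient of $g_i-g_1$ equals $-\omega Ez_i$ in block $i$. For $i=2$ it also has the entry $u/(\eta\omega^2)$ in block $0$. All its other blocks vanish. From (4.3) and (4.4) we get
$$\begin{aligned}L_0&=\omega^{-6}Cx_1+e'+\omega^{-6}t_1x_0+\lambda_2u/(\eta\omega^2)&&\to\ Cy+e',\\ L_1&=\omega^{-6}\big((G+t_1I)x_1+C^Tx_0\big)&&\to\ (G+t_1I)y,\\ L_i&=E(S+t_iI)z_i+e+\omega^{-6}t_1x_i&&\to\ E(S+t_iI)z_i+e.\end{aligned}$$
By Lemma 2.1(b), $\phi(\lambda_1,-g_1)\to b^2/2$. For $i\ge2$ we have $-g_i=\omega^3\big(s_i/(2\eta)+\omega^{-3}b\big)$. Where $s_i>0$, Lemma 2.1(c) gives
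$$\phi(\lambda_i,-g_i)-\omega^2/2\to t_i+\eta/s_i.$$
Consequently, locally uniformly on $\{s_2,\dots,s_m>0\}$,
$$\psi-\frac{m-1}2\omega^2\ \to\ \frac{b^2}2+\Xi(y,t_1)+\Theta(z_2,u,t_2)+\sum_{i=3}^m\Theta(z_i,t_i).\tag{4.5}$$

The terms on the right depend on separate variables. The first has one well, and each of the other $m$ has $k^2$ wells. By Lemma 2.2, $\psi$ has $k^{2m}$ wells for large $\omega$. On these wells $x\ne0$, $\lambda_1>0$ and $\lambda_2,\dots,\lambda_m<0$, so they lie in $O$. Lemma 4.1 completes the proof. $\square$

For a single constraint we obtain the following. Part (b) concerns a variational inequality restricted to a trust region, a subproblem suggested in [10].

**Theorem 4.2.** *Let $m=1$, $q_1=0$ and $k\ge1$. In each of the following classes there is a problem with $\alpha_1>0$ for which $\psi$ has at least $k^2$ nondegenerate false minimizers:*

(a) *$n\ge5k+1$, and $B$ and $Q_1$ are symmetric positive definite;*

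(b) *$n\ge10k+2$, $Q_1=I$, and $B$ is a possibly nonsymmetric matrix with $B+B^T$ positive definite.*

*Proof.* In both cases we use the data of Lemma 3.2 and put $\lambda_1=-\omega-t/\omega$.

(a) Take $p=n$ and $z=-\eta\omega^{-2}E^Tx$, and define
$$g_1=\frac{\omega^3}{2\eta}(\|z\|^2-1),\qquad F=\eta E(I-\omega^{-2}S)E^Tx+e.$$
For large $\omega$, both $B$ and $Q_1$ are positive definite. We have $L=E(S+tI)z+e$, so (2.2) gives $\psi-\omega^2/2\to\Theta(z,t)$.

(b) First let $n=2p$. Put $\Delta=(\omega^3/(2\eta))^{1/2}$, write $x=(x_1,x_2)=\Delta(z,v/\omega)$, and define
$$g_1=\|x\|^2-\Delta^2,\qquad F_1=2\omega x_1+2x_2,\qquad F_2=2\omega x_2+E(Sz+v)+e.$$
The matrix $B-2\omega I$ stays bounded, so $B+B^T$ is positive definite for large $\omega$. Moreover,
$$L_1=\frac{2\Delta}\omega(v-tz),\qquad L_2=E(Sz+v)+e-\frac{2\Delta}{\omega^2}tv.$$
Use $w=L_1$ as a variable in place of $v$. Since $\Delta/\omega\to\infty$, we have $v\to tz$. Since also $\Delta/\omega^2\to0$, (2.2) gives
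$$\psi-\omega^2/2\to\|w\|^2+\Theta(z,t).$$
If $n=2p+1$, add a scalar coordinate $x_0$ with $F_0=(2\omega+1)x_0$. This adds $x_0^2$ to the limit.

In each case the convergence is locally uniform on $\{\|z\|<1\}$, and the limit has $k^2$ wells. Lemmas 2.2 and 4.1 give the result. $\square$

Taking the largest admissible $k$ in Theorems 4.1 and 4.2 and comparing with Theorem 3.1, we obtain the answer to our question.

**Corollary 4.1.** *Fix $m\ge1$. Among problems of minimizing a strongly convex quadratic over $m$ ellipsoids in $\mathbb R^n$ with a common interior point, the largest number of strict false minimizers of $\psi$ has exact order $n^{2m}$ as $n\to\infty$. For the strongly convex CDT subproblem the exact order is $n^4$. For strongly monotone affine variational inequalities on a ball it is $n^2$.*

By Theorem 2.1, system (1.5) has at most $2^m\binom{n+m}m$ isolated solutions. For large $n$ they are too few to account for the false minimizers. Since these minimizers are nondegenerate, they persist under all small perturbations of the data. Theorem 4.1 also shows that good conditioning of $B$ and the $Q_i$ does not remove them.

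These are worst-case statements. Our constructions use large feasible sets and give false minimizers with large values of $\psi$. We make no claim about their basins of attraction.

## 5. Examples

False minimizers also occur for ordinary data. Consider first the classical subproblem with one ball.

**Proposition 5.1.** *Let $m=1$ and $g_1=\|x\|^2-\alpha_1$ with $\alpha_1>0$. Let $B$ be symmetric positive definite, and suppose $c$ has nonzero projections on $k$ distinct eigenspaces of $B$. If $F$ is multiplied by any sufficiently large $\omega$, then $\psi$ has at least $k$ false minimizers.*

*Proof.* With $\lambda_1=-\omega t/2$, the homogeneity of $\phi$ gives
$$\omega^{-2}\psi=\|(B-tI)x+c\|^2+\phi\big(-t/2,\ (\alpha_1-\|x\|^2)/\omega\big).$$
Let $h_\omega(t)$ be the infimum over $x$, and let $t>0$. By Lemma 2.1(a), the second term is at least $\phi(-t/2,\alpha_1/\omega)$, which tends to $t^2/2$. If $t$ is not an eigenvalue, the choice $x=-(B-tI)^{-1}c$ then shows that $h_\omega(t)\to t^2/2$.

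If $\beta$ is an eigenvalue and $c_\beta\ne0$ is the corresponding projection of $c$, then $\liminf h_\omega(\beta)\ge\beta^2/2+\|c_\beta\|^2$. So for small $\delta>0$ and large $\omega$, the triples $(\beta,\beta+\delta,\beta+2\delta)$ are $k$ dips. Lemma 2.1(a) supplies the compactness needed in Lemma 2.2(c). We obtain $k$ wells, and $\lambda_1<0$ on each. $\square$

Together with Lemma 4.1 and Theorem 3.1, this places the worst case for one Euclidean ball and symmetric positive definite $B$ between $n$ and $O(n^2)$. We have not determined its exact order.

Finally, consider Problem 4 of [10], on which the failure was reported. With $\sigma=x_1+\dots+x_4$, its data are
$$B=\mathrm{diag}(1,\tfrac12,\tfrac13,\tfrac14),\quad c=-(5,1,1,1)^T,\quad g_1=\|x\|^2-1,\quad g_2=4\sigma^2+5\sigma+\tfrac14.$$

**Proposition 5.2.** *For this problem, $\psi$ has a false minimizer with $\sigma<-5/8$, $\lambda_2<0$ and $\psi<0.84$.*

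*Proof.* Here $L=(B+2\lambda_1I)x+c+\lambda_2(8\sigma+5)(1,1,1,1)^T$. Let
$$K=\{(x,\lambda):\ \sigma\le-5/8,\ \lambda_2\le0,\ \psi\le1\}.$$
On $K$, Lemma 2.1(a) gives $\|x\|^2\le1+\sqrt2$ and $\lambda_1,\lambda_2\ge-\sqrt2$. Also $\|x\|\ge5/16$ and $\|L\|\le1$, so $\lambda_1$ is bounded. Thus $K$ is compact.

Suppose that $\lambda_2(8\sigma+5)=0$ at a point of $K$. Then $\|L\|\le1$ implies
$$(1+2\lambda_1)x_1\ge4,\qquad(1/j+2\lambda_1)x_j\ge0,\quad j=2,3,4.$$
The factors of the first product cannot both be negative, because $(2\sqrt2-1)(1+\sqrt2)^{1/2}<4$. Hence $0<x_1<2$ and $\lambda_1>0$. Then all $x_j\ge0$, which contradicts $\sigma<0$. So $\sigma<-5/8$ and $\lambda_2<0$ throughout $K$, and $\psi=1$ on $\partial K$.

At $x=(0.43,-0.50,-0.51,-0.52)^T$ and $\lambda=(1.8,-0.8)^T$ we have
$$L=(0.018,-0.010,0.034,0.038)^T,\qquad g_1=-0.0346,\qquad g_2=-0.41.$$
This gives $\psi<0.0031+0.0006+0.8308<0.84$. The point lies in $K$, so $K$ is a well. The minimizer of $\psi$ over $K$ is false because $\lambda_2<0$. $\square$

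The failed run in [10] started at $\sigma=-40$, on the same side of the hyperplane $\sigma=-5/8$ as this well. Its iterates were not reported, so we cannot say whether it ended there.
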